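# Tight Bounds for Query Width and Hypertree Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Gottlob, Leone and Scarcello proved that recognizing conjunctive queries of query width at most 4 is NP-complete. They introduced hypertree width, showed that it can be smaller than query width, and placed its recognition in LOGCFL for each fixed bound. We sharpen these three results, for queries of unrestricted arity with $n$ atoms.

(a) For fixed $k\ge2$, the largest query width among queries of hypertree width at most $k$ is $\Theta(k\log n/\log\log n)$ as $n\to\infty$. Thus query width is not bounded by any function of hypertree width.

(b) For queries of bounded query width, a query decomposition of width $O(\log n/\log\log n)$ is computable in polynomial time. Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, this order is optimal already for query width 2. For fixed $K\ge2$, distinguishing query width at most 2 from query width above $K$ is NP-hard, even at hypertree width 2. For $K\ge4$, under the Exponential Time Hypothesis, this task takes time $2^{n^{\Theta(1/K)}}$, up to a factor polynomial in the input size.

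(c) For every fixed $k\ge2$, recognizing hypertree width at most $k$ is LOGCFL-complete.

## 1 Introduction and Overview of Results

### 1.1 Query Width and Hypertree Width

A Boolean conjunctive query can be evaluated in polynomial time once its atoms are arranged in a suitable tree with boundedly many atoms per node. Chekuri and Rajaraman [4] formalized this by *query decompositions* and the *query width* $qw$. Gottlob, Leone and Scarcello [9] defined the more permissive *hypertree width* $hw$ and proved the following.

- Deciding $qw(Q)\le4$ is NP-complete.
- For fixed $k$, deciding $hw(Q)\le k$ is in LOGCFL.
- Always $hw(Q)\le qw(Q)$, and some query has $hw=2$ and $qw=3$.

These results leave open how far apart the two widths can be, how well query width can be approximated, and whether the LOGCFL bound is optimal. We answer the three questions.

### 1.2 Earlier Work

Much more is known about *generalized* hypertree width $ghw$. It satisfies $ghw\le hw\le3\,ghw+1$ [1]. Deciding $ghw\le k$ is NP-complete for $k=3$ [10] and for $k=2$ [6].

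For query width, the bound 4 is still the one quoted in recent work [12]. Scheidt and Schweikardt [17] study query decompositions under the name *entangled hypertree decompositions*. They show that $qw-ghw$ is unbounded, using examples in which $ghw$ grows as well. We know of no earlier family with bounded hypertree width and unbounded query width.

For fixed $k$, treewidth at most $k$ is decidable in logspace [5]. So is acyclicity, that is, $hw\le1$ [8, 15]. We know of no earlier LOGCFL-hardness result for recognizing larger hypertree width.

### 1.3 Query Width: Matching Upper and Lower Bounds

Throughout, $n$ is the number of atoms, logarithms are binary, and
$$\Lambda(n)=\log n/\log\log n.$$
As in [9], arities are unrestricted. Let $\mathrm{GAP}_K$ be the problem of distinguishing $qw(Q)\le2$ from $qw(Q)>K$.

> 1. For fixed $k\ge2$, the maximum query width of a query with at most $n$ atoms and $hw\le k$ lies between $(\lfloor k/2\rfloor/4-o(1))\Lambda(n)$ and $(2k+o(1))\Lambda(n)$ (Theorem 6.1).
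> 2. For fixed $k$, if $hw(Q)\le k$, and in particular if $qw(Q)\le k$, a query decomposition of width at most $(2k+o(1))\Lambda(n)$ is computable in polynomial time (Corollary 4.2). Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, width $o(\Lambda(n))$ cannot be guaranteed in polynomial time, even when $qw(Q)\le2$ (Theorem 3.6).
> 3. For fixed $K\ge2$, $\mathrm{GAP}_K$ is NP-hard on queries with $hw\le2$. Under the Exponential Time Hypothesis, it has no algorithm with running time $2^{o(n^{1/(2K+2)})}\|Q\|^{O(1)}$ (Theorem 3.5).
> 4. For fixed $K\ge4$, $\mathrm{GAP}_K$ is solvable in time $2^{O(n^{1/\lfloor K/4\rfloor}\log n)}\|Q\|^{O(1)}$ (Theorem 4.5).

By statement 3, deciding $qw\le k$ is NP-complete for every fixed $k\ge2$. The case $k=1$ is acyclicity.

All these lower bounds come from one construction, a tree of blocks containing copies of a set splitting instance. If the instance is solvable, a decomposition passes a single atom from each block to each child. Otherwise, either one block forces large width, or there is a branch along which every block adds to the width.

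### 1.4 Hypertree Width: A Completeness Result

> 5. For every fixed $k\ge2$, deciding $hw(Q)\le k$ is LOGCFL-complete under logspace reductions (Theorem 5.3).

Recognizing these queries is therefore exactly as hard as evaluating them, which is LOGCFL-complete by [9]. The logspace algorithms for treewidth and acyclicity do not extend to hypertree width 2 unless $\mathrm L=\mathrm{LOGCFL}$.

### 1.5 Structure of the Paper

Section 2 collects definitions and tools. Sections 3 and 4 give the lower and upper bounds for computing query decompositions. Section 5, which is independent of those two, proves LOGCFL-completeness. Section 6 determines the gap between the two widths.

## 2 Preliminaries

### 2.1 Queries and Decompositions

We write $atoms(Q)$ for the set of body atoms of $Q$, and $var(\cdot)$ for the variables of an atom or a set of atoms. The *scope* $sc(X)$ of a variable $X$ is the nonempty set of atoms containing it.

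Only scopes matter for the widths. We therefore specify a query by a set of atoms and a list of scopes, giving each atom its own relation name. Subtrees are nonempty and connected, and $[r]=\{1,\dots,r\}$.

**Definition 2.1.** A *query decomposition* of $Q$ is a tree $T$ with labels $\lambda(t)\subseteq atoms(Q)$ such that:

- (Q1) for every atom $A$, the set $T_A=\{t: A\in\lambda(t)\}$ is a subtree;
- (Q2) for every variable $X$, the set $\bigcup_{A\in sc(X)}T_A$ is a subtree.

A *hypertree decomposition* of $Q$ is a rooted tree $T$ with sets $\lambda(t)$ of atoms and $\chi(t)$ of variables such that:

- (H1) every atom has all its variables in some $\chi(t)$;
- (H2) for every variable $X$, the set $T_X=\{t:X\in\chi(t)\}$ is a subtree;
- (H3) $\chi(t)\subseteq var(\lambda(t))$ for every $t$;
- (H4) $var(\lambda(t))\cap\chi(t')\subseteq\chi(t)$ whenever $t'$ is a descendant of $t$.

In both cases the *width* is $\max_t|\lambda(t)|$. The minimum widths are $qw(Q)$ and $hw(Q)$.

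The definition in [4] also permits variables in the labels. They can be eliminated in logspace without increasing the width [9, Proposition 3.3].

**Proposition 2.2 ([9]).** *Every query satisfies $hw(Q)\le qw(Q)$. For fixed $k$, deciding $hw(Q)\le k$ is in LOGCFL, and a hypertree decomposition of width at most $k$, if one exists, is computable in polynomial time.*

### 2.2 Supports and Trees

A *support* of $Q$ is a graph on $atoms(Q)$ in which every scope induces a connected subgraph. This is the usual notion of a hypergraph support [3, 13, 14], applied to the dual hypergraph of $Q$.

If $(T,\lambda)$ satisfies (Q1), its *contact graph* joins two distinct atoms when they occur at the same node or at adjacent nodes. We use the Helly property: pairwise intersecting subtrees of a tree have a common node.

**Lemma 2.3.** *Let $(T,\lambda)$ satisfy (Q1), and let $G$ be its contact graph.*

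*(a) Condition (Q2) holds if and only if $G$ is a support.*

*(b) If $G$ has a $K_s$ minor, then the width of $(T,\lambda)$ is at least $s/2$.*

*Proof.* (a) A union of subtrees is connected exactly when the subtrees form a connected graph under the relation of intersecting or being joined by an edge.

(b) Root $T$, and enlarge each label by the original label of the parent. Every atom still occupies a subtree, and atoms adjacent in $G$ now share a node. The $s$ disjoint branch sets of the minor thus occupy pairwise intersecting subtrees. Some enlarged label meets all of them. ∎

The next lemma is standard.

**Lemma 2.4.** *Let $T$ be a tree. The following sets exist and are computable in polynomial time.*

*(a) Given nonnegative node weights of sum $N$ and an integer $w\ge2$: a nonempty set of at most $w-1$ nodes whose removal leaves components of weight at most $N/w$.*

*(b) Given a nonempty node set $M_0$: a set $M\supseteq M_0$ with $|M|\le2|M_0|$ such that every component of $T-M$ has at most two neighbours in $M$.*

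*Proof.* Root $T$. For (a), repeatedly select a deepest node whose remaining subtree weighs more than $N/w$, and discard that subtree. There are fewer than $w$ rounds. If there are none, select any node.

For (b), close $M_0$ under least common ancestors, which adds fewer than $|M_0|$ nodes. A component has at most one neighbour above it. Two neighbours below it would have their least common ancestor inside it. ∎

### 2.3 Complexity Classes and Hard Problems

LOGCFL is the closure of the context-free languages under logspace reductions. We put $\mathrm{SUBEXP}=\bigcap_{\varepsilon>0}\mathrm{DTIME}(2^{N^\varepsilon})$. The Exponential Time Hypothesis (ETH) implies that 3SAT with $N$ variables and $M$ clauses cannot be solved in time $2^{o(N+M)}$ [11].

An instance $I=(V,\mathcal F)$ of SET SPLITTING is a nonempty family $\mathcal F$ of nonempty subsets of $V$. It is *positive* if $V$ has a partition $V_0,V_1$ such that every member of $\mathcal F$ meets both classes. Put $m=|V|+|\mathcal F|$.

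This problem is NP-complete [7], and under ETH it cannot be solved in time $2^{o(m)}$. Indeed, given a 3CNF formula, let $V$ consist of the literals and an element $\bot$. Let $\mathcal F$ consist of the pairs $\{x,\neg x\}$ and the sets $C\cup\{\bot\}$ for the clauses $C$. The class of $\bot$ represents falsity.

An instance of TREE LABELLING consists of a rooted tree $\Gamma$ with parent function $\pi$, a finite set $D_v$ for each vertex, and a relation $R_u\subseteq D_{\pi(u)}\times D_u$ for each nonroot vertex. A *solution* chooses $f(v)\in D_v$ so that $(f(\pi(u)),f(u))\in R_u$ for all nonroot $u$.

**Proposition 2.5 ([8]).** *Deciding whether a TREE LABELLING instance has a solution is LOGCFL-hard under logspace reductions.*

The result in [8] is stated for evaluating an acyclic Boolean conjunctive query with a given join tree. To obtain the form above, let $\Gamma$ be the join tree. Let $D_v$ contain the assignments to $var(v)$ that make atom $v$ true, and let $R_u$ express agreement on shared variables.

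## 3 Query Decompositions: Lower Bounds

### 3.1 A Family of Queries of Hypertree Width at Most Two

Let $I=(V,\mathcal F)$ be a SET SPLITTING instance, and let $b\ge d\ge2$. We define a query $Q(I,b,d)$.

A *block* is a word of length at most $d$ over the alphabet
$$\{(i,j,E): i,j\in[b],\ i\ne j,\ E\in\mathcal F\}.$$
The blocks form a tree under the prefix order $\preceq$, rooted at the empty word $\epsilon$. Each block $g$ has two kinds of atoms:

- the *hubs* $z_{g,1},\dots,z_{g,b}$, which form the set $Z_g$;
- the *petals* $p_{g,\{i,j\},v}$, for $1\le i<j\le b$ and $v\in V$.

A block $g=g'(i,j,E)$ has an *anchor* and a *port*, both located in its parent $g'$:
$$an(g)=z_{g',i},\qquad U_g=\{p_{g',\{i,j\},v}:v\in E\}.$$

There is one variable for each of the following scopes:

- (V0) $\{A\}$, for every atom $A$; this is the *private* variable of $A$;
- (V1) $\{z_{g,1},z_{g,i}\}$ for $1<i\le b$, and $\{an(g),z_{g,1}\}$ for $g\ne\epsilon$;
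- (V2) $Z_g\cup\{p\}$, for every petal $p$ of $g$;
- (V3) $Z_g\cup\bigcup_{g\prec y\preceq h}U_y$, for all blocks $g\prec h$; this is the *thread* $X_{g,h}$.

There are at most $2(b^2m)^d$ blocks, each with at most $b^2m/2$ atoms. The alphabet has at least two letters. Hence
$$2^d\le n\le(b^2m)^{d+1}.\tag{1}$$
There are at most $(d+2)n$ variables, and the query can be constructed in time polynomial in $n$.

**Lemma 3.1.** *For every $I$, we have $hw(Q(I,b,d))\le2$.*

*Proof.* Take a node $t_A$ for every atom $A$. Within block $g$, make all other nodes children of $t_{z_{g,1}}$. For $g\ne\epsilon$, make $t_{z_{g,1}}$ a child of $t_{an(g)}$, and choose any $a_g\in U_g$.

Let $Th(g)=\{X_{x,h}:x\prec g\preceq h\}$. For a hub $z$ and a petal $p$ of $g$, put
$$\lambda(t_z)=\{z,a_g\},\quad\chi(t_z)=var(z)\cup Th(g),\qquad\lambda(t_p)=\{p\},\quad\chi(t_p)=var(p),$$
omitting $a_g$ when $g=\epsilon$. Condition (H1) is immediate. Condition (H3) follows from $Th(\epsilon)=\emptyset$ and $Th(g)\subseteq var(a_g)$.

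*(H2).* If a thread $X_{x,h}$ occurs in a petal $p$ of $g$, then $x\preceq g\prec h$. Consequently all nonprivate variables at the leaf $t_p$ also occur at its parent, and it suffices to examine hub nodes. A private variable occurs at one node, and a (V1) variable at two adjacent nodes. A (V2) variable occurs at the hub nodes of its block. The thread $X_{x,h}$ occurs at the hub nodes of the blocks $g$ with $x\preceq g\preceq h$. All these sets are connected.

*(H4).* Only hub nodes $t$ of blocks $g\ne\epsilon$ need checking. Suppose that $Y\in var(a_g)$ occurs in the $\chi$-label of a descendant of $t$. That descendant belongs to a block $y\succeq g$. The private variable and the (V2) variable of $a_g$ occur only in $\chi$-labels of the parent block of $g$. Thus $Y$ is a thread $X_{x,h}$. We have $x\prec g$ because $Y\in var(a_g)$, and $y\preceq h$ because $Y$ occurs in block $y$. Hence $Y\in Th(g)\subseteq\chi(t)$. ∎

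**Lemma 3.2.** *If $I$ is positive, then $qw(Q(I,b,d))\le2$.*

*Proof.* Let $V_0,V_1$ split $\mathcal F$. For $i<j$, the *owner* of $p_{g,\{i,j\},v}$ is $z_{g,i}$ if $v\in V_0$, and $z_{g,j}$ otherwise. Every $E\in\mathcal F$ meets both classes, so every port $U_g$ contains a petal $a_g$ owned by $an(g)$.

Take a node $t_A$ for every atom, with parents as follows:

- the parent of $t_{z_{g,i}}$, for $i>1$, is $t_{z_{g,1}}$;
- the parent of a petal node is the node of its owner;
- the parent of $t_{z_{g,1}}$, for $g\ne\epsilon$, is $t_{a_g}$.

Label the node of a hub $z$ of $g$ by $\{z,a_g\}$, omitting $a_g$ when $g=\epsilon$. Label a petal node by the petal and its owner.

A hub occupies its own node and the adjacent nodes of the petals it owns. A petal $p$ occupies $t_p$ and the hub nodes of the blocks $g$ with $a_g=p$. Thus (Q1) holds.

In the contact graph, every (V1) scope is an edge; for the second kind this follows from $an(g)\in\lambda(t_{a_g})$. Every petal is adjacent to its owner, so the (V2) scopes are connected.

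Every petal of a block $y\ne\epsilon$ is also adjacent to $a_y\in U_y$. In the scope of $X_{g,h}$, therefore, each member of the first port has a neighbour in the connected set $Z_g$, and each member of a later port has a neighbour in the preceding port. Lemma 2.3(a) applies. ∎

**Lemma 3.3.** *Let $I$ be negative, and let $G$ be a support of $Q(I,b,d)$ without a $K_b$ minor. Then there is a branch $\epsilon=g_0\prec g_1\prec\dots\prec g_d$ such that no edge of $G$ joins two of the ports $U_{g_1},\dots,U_{g_d}$.*

*Proof.* Let $\Delta_g$ be the set of atoms of all blocks $y\succeq g$. By (V1), its hubs induce a connected graph. By (V2), every petal has a neighbour among the hubs of its own block. Thus $\Delta_g$ is connected.

Call $g\ne\epsilon$ *attached* if an edge joins $\Delta_g$ to $U_g$. We claim that every block $g$ of length less than $d$ has an unattached child.

Suppose that all children of $g$ are attached. The sets
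$$C_i=\{z_{g,i}\}\cup\bigcup_{j\ne i,\ E\in\mathcal F}\Delta_{g(i,j,E)}\qquad(i\in[b])$$
are disjoint and connected, and contain no petal of $g$. For $i\ne j$, let
$$V_{ij}=\{v\in V:p_{g,\{i,j\},v}\text{ has a neighbour in }C_i\}.$$
Since $g(i,j,E)$ is attached, $V_{ij}$ meets every $E\in\mathcal F$. So does $V_{ji}$. If these two sets were disjoint, $V_{ij}$ and its complement would split $\mathcal F$.

Hence, for every pair $\{i,j\}$, some petal $p_{g,\{i,j\},v}$ has neighbours in both $C_i$ and $C_j$. Different pairs use different petals. This gives a $K_b$ minor, a contradiction.

Choose $g_i$ to be an unattached child of $g_{i-1}$. For $i<j$ we have $U_{g_j}\subseteq\Delta_{g_i}$, so no edge joins $U_{g_j}$ to $U_{g_i}$. ∎

**Lemma 3.4.** *If $I$ is negative, then $qw(Q(I,b,d))\ge d/2$.*

*Proof.* By Lemma 2.3, it suffices to find a $K_d$ minor in every support $G$. Since $b\ge d$, we may assume that Lemma 3.3 supplies a branch. Write $Z^i=Z_{g_{i-1}}$ and $U^i=U_{g_i}$.

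The $d$ sets $Z^i\cup U^i$ lie in different blocks and are connected by (V1) and (V2). For $i<j$, the thread $X_{g_{i-1},g_j}$ has scope
$$Z^i\cup U^i\cup\dots\cup U^j.$$
This set is connected, so some edge within it leaves the nonempty set $U^j$. The edge cannot end in another port, so it ends in $Z^i$. The $d$ sets are therefore pairwise adjacent. ∎

### 3.2 Query Width is Hard to Approximate

**Theorem 3.5.** *Fix $K\ge2$. Even on queries with $hw\le2$, the problem $\mathrm{GAP}_K$ is NP-hard, and deciding $qw\le K$ is NP-complete. Under ETH, $\mathrm{GAP}_K$ cannot be solved on these queries in time $2^{o(n^{1/(2K+2)})}\|Q\|^{O(1)}$.*

*Proof. 1. Membership.* Root a query decomposition, and repeatedly merge a node into its parent if its label is contained in the parent's. Afterwards each nonroot node is the top of some $T_A$. At most $n+1$ nodes remain, so a decomposition can be guessed and checked in polynomial time.

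*2. Hardness.* Map $I$ to $Q(I,2K+1,2K+1)$, and apply Lemmas 3.1, 3.2 and 3.4. By (1), $n=O(m^{2K+2})$, so the reduction takes polynomial time. An algorithm with the stated running time would solve SET SPLITTING in time $2^{o(m)}$. ∎

**Theorem 3.6.** *Let $f(n)=o(\Lambda(n))$. Suppose that a polynomial-time algorithm finds a query decomposition of width at most $f(n)$ whenever $qw(Q)\le2$. Then $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.*

*Proof.* Fix $\varepsilon>0$. Given $I$, put $d=\lceil m^\varepsilon\rceil$ and run the algorithm on $Q(I,d,d)$, stopping at its polynomial time bound. By (1),
$$\log n\le(d+1)(2+1/\varepsilon)\log d,\qquad\log\log n\ge\log d.$$
Hence $\Lambda(n)=O(d)$, and $f(n)<d/2$ for all sufficiently large $m$. For such $m$, Lemmas 3.2 and 3.4 show that $I$ is positive exactly when the output is a query decomposition of width less than $d/2$.

This decides SET SPLITTING in time $2^{O(m^\varepsilon\log m)}$. The problem is NP-complete and $\varepsilon$ was arbitrary. ∎

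## 4 Query Decompositions: Upper Bounds

### 4.1 From Hypertree Decompositions to Query Decompositions

We cut a hypertree decomposition into small pieces and recurse. Each level adds at most $2k$ atoms to the labels below it. A piece must also present certain requested atoms at its root, and we prevent these requests from accumulating by halving them at each level. Balancing a distinguished set in this way is familiar from treewidth approximation [16]. Passing boundedly many requests down a decomposition is an idea used in [2].

**Theorem 4.1.** *Given a hypertree decomposition of $Q$ of width $k\ge1$ and an integer $w\ge2$, one can compute in polynomial time a query decomposition of width at most*
$$6kw+2k(\lfloor\log_w n\rfloor+1).$$

*Proof.* Let $(T,\chi,\lambda)$ be the decomposition. For every atom $A$, attach a new leaf $h(A)$ to a node covering $var(A)$. Give it the labels $\lambda(h(A))=\{A\}$ and $\chi(h(A))=var(A)$. Now $h(A)\in T_X$ whenever $A\in sc(X)$.

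For a subtree $P$, let $at(P)=\{A:h(A)\in P\}$. Let $Q_P$ have the atoms $at(P)$ and the variables $X$ with $T_X\subseteq P$. The full scope of each such variable lies in $at(P)$.

**CLAIM.** *If $|at(P)|<w^\ell$, $R\subseteq at(P)$ and $|R|\le4kw$, then $Q_P$ has a rooted query decomposition of width at most $6kw+2k\ell$ whose root label contains $R$.*

*Basis.* For $\ell=0$ there are no atoms, and one empty node suffices.

*Induction step.* Apply Lemma 2.4(a) to $P$ twice. First use parameter $w$, with unit weights on the nodes $h(A)$, $A\in at(P)$. Then use parameter 2, with unit weights on the nodes $h(A)$, $A\in R$. Apply Lemma 2.4(b) to the union of the two sets.

We obtain a set $M$ of at most $2w$ nodes. Every component $P'$ of $P-M$ has at most two neighbours in $M$, and satisfies
$$|at(P')|<w^{\ell-1},\qquad|R\cap at(P')|\le2kw.$$
Create a root with label
$$L=R\cup\Bigl(at(P)\cap\bigcup_{t\in M}\lambda(t)\Bigr).$$
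Then $|L|\le6kw$, and $|L\cap at(P')|\le2kw+2kw$ for every $P'$.

By induction, $Q_{P'}$ has a decomposition whose root contains $L\cap at(P')$. Attach it below the new root. Let $B_{P'}\subseteq L$ consist of the atoms of $at(P)$ in the $\lambda$-labels of the neighbours of $P'$ in $M$. Add these at most $2k$ atoms to every label of the attached decomposition. The width is as claimed.

*(Q1).* An atom $A\notin L$ has $h(A)\notin M$. It therefore occurs in exactly one attached decomposition, where it occupies a subtree. An atom of $L$ occurs at the new root. In each attached decomposition, it occupies either no node or a subtree containing that decomposition's root.

*(Q2).* We use Lemma 2.3(a). Let $X$ be a variable of $Q_P$. If $T_X$ avoids $M$, then $X$ is a variable of some $Q_{P'}$, and its scope is connected by induction.

Suppose that $T_X$ meets $M$. The set $sc(X)\cap L$ is a clique of the contact graph. Any other atom $A\in sc(X)$ has $h(A)$ in some component $P'$. The subtree $T_X$ meets both $P'$ and $M$, so it contains a neighbour $t\in M$ of $P'$. By (H3), $\lambda(t)$ contains an atom of $sc(X)$. This atom lies in $B_{P'}\subseteq L$ and shares a label with $A$. Hence $sc(X)$ is connected, which proves the claim.

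Apply the claim with $P=T$, $R=\emptyset$ and $\ell=\lfloor\log_wn\rfloor+1$. The subtrees treated at any one recursion depth are disjoint, so the running time is polynomial. ∎

Take $w=\max\{2,\lfloor\log n/(\log\log n)^2\rfloor\}$ for large $n$. Then $w=o(\Lambda(n))$ and $\log w\sim\log\log n$. With Proposition 2.2, this gives the upper bound matching Theorem 3.6.

**Corollary 4.2.** *Fix $k$. If $hw(Q)\le k$, and in particular if $qw(Q)\le k$, a query decomposition of width at most $(2k+o(1))\Lambda(n)$ is computable in polynomial time.*

### 4.2 Constant Width in Subexponential Time

For $C\subseteq atoms(Q)$, let $Q[C]$ have the atoms $C$ and those variables whose scopes lie in $C$. Restricting labels to $C$ shows that $qw(Q[C])\le qw(Q)$.

For $S\subseteq atoms(Q)$, join two atoms outside $S$ if they belong to a common scope disjoint from $S$. Call the components of this graph the *$S$-parts*.

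**Definition 4.3.** A *$(k,w)$-skeleton* of $Q$ is a tree with at most $4w$ nodes, each labelled by at most $2k$ atoms, such that the following hold for the union $S$ of its labels.

1. If $Y$ is a singleton or a scope, and $Y$ meets $S$, then the nodes whose labels meet $Y$ form a subtree.
2. Every $S$-part $C$ has at most $n/w$ atoms, and there is a node $t_C$ whose label meets every scope that meets both $C$ and $S$.

**Lemma 4.4.** *If $qw(Q)\le k$ and $w\ge2$ is an integer, then $Q$ has a $(k,w)$-skeleton.*

*Proof.* Take a query decomposition $(T,\lambda)$ of width at most $k$. Let each atom $A$ contribute weight 1 to one node of $T_A$. Lemma 2.4 gives a nonempty set $M$ of at most $2w$ nodes such that each component of $T-M$ has weight at most $n/w$ and at most two neighbours.

Delete the components with one neighbour. Contract each other component to one node, labelled by the union of its two neighbours' labels. At most $2|M|-1$ nodes remain, and $S=\bigcup_{t\in M}\lambda(t)$.

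For Condition 1, let $T_Y$ be the subtree of $T$ whose labels meet $Y$. In the new tree, the relevant nodes are those of $T_Y\cap M$ and the contracted nodes adjacent to them. Paths in $T_Y$ between nodes of $M$ contract to paths in this set, so it is connected.

For Condition 2, an atom or a scope disjoint from $S$ occupies a subtree avoiding $M$. The atoms of an $S$-part $C$ therefore occur in a single component $P$ of $T-M$, and $|C|\le n/w$. A scope meeting both $C$ and $S$ occupies a subtree meeting both $P$ and $M$. It thus meets the label of a neighbour of $P$. Let $t_C$ be the contracted node of $P$, or its unique neighbour if $P$ was deleted. ∎

**Theorem 4.5.** *Fix $k,\ell\ge1$. In time $2^{O(n^{1/\ell}\log n)}\|Q\|^{O(1)}$, one can either find a query decomposition of width at most $2k\ell$ or correctly report that $qw(Q)>k$. In particular, $k=2$ and $\ell=\lfloor K/4\rfloor$ solve $\mathrm{GAP}_K$ for $K\ge4$.*

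*Proof.* Put $w=\lfloor n^{1/\ell}\rfloor+1$, and keep this value throughout the recursion. Search exhaustively for a $(k,w)$-skeleton, and recurse on $Q[C]$ for each of its $S$-parts $C$. If any search fails, then $qw(Q)>k$ by Lemma 4.4.

Otherwise, attach the decomposition of each $Q[C]$ to $t_C$, and add the label of $t_C$ to all its labels. Condition (Q1) holds, because $S$ and its parts partition the atoms.

A scope disjoint from $S$ lies in one part, so it is connected in the contact graph by recursion. For any other scope $Y$, the set $Y\cap S$ is connected by Condition 1. By Condition 2, every atom of $Y\setminus S$ shares a label with an atom of $Y\cap S$. Thus (Q2) holds.

Since $n<w^\ell$, there are at most $\ell$ levels, each contributing at most $2k$ to the width. There are at most $n\ell$ calls. Each examines $(4w)^{O(w)}(n+1)^{8kw}$ candidates, in polynomial time per candidate. ∎

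## 5 Recognizing Bounded Hypertree Width is LOGCFL-complete

Fix $k\ge2$. We reduce from TREE LABELLING. The query forces certain nodes of any decomposition of width at most $k$ to select pairs from the relations $R_u$. Condition (H4) then makes these selections agree.

To force the selections, we use a set of variables that can be covered only in prescribed ways. This device comes from the strict partitioning systems of [9]; see also [6, 10].

### 5.1 The Construction

Since we cannot prescribe the root of a decomposition, we first duplicate the instance. Take two disjoint copies, with roots $c_1,c_2$. Make these the children of a new vertex $r_1$, and make $r_1$ the child of a new root $r_0$. Give $r_0,r_1$ singleton domains, and give the three new edges full relations.

Call the resulting tree $\Gamma$. The new instance is solvable exactly when the original is. Vertices of the two copies are called *deep*. Order the children of every vertex linearly; the symbols $<$ and $\le$ will compare only siblings.

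**Positions.** Introduce a position $h_v$ for every vertex $v$, and a position $p_u$ for every $u\ne r_0$. If $v$ has children $u_1<\dots<u_s$, let $track(v)$ be the path
$$p_v,\ p_{u_1},\ \dots,\ p_{u_s},\ h_v,$$
omitting $p_v$ when $v=r_0$. The tracks of $u$ and $\pi(u)$ share just $p_u$, and all other pairs of tracks are disjoint. Their union is therefore a tree $\Theta$. Let $tail(u)$ be the segment of $track(\pi(u))$ from $p_u$ to $h_{\pi(u)}$.

**Markers.** We introduce *marker* variables, each with a *region* that is a subtree of $\Theta$:

- $Y_u$, for $u\ne r_0$, has region $tail(u)\cup track(u)$;
- $Y'_c$, for deep $c$, has region $tail(\pi(c))\cup\bigcup_{c'\le c}track(c')$.

Let $B(x)$ be the set of markers whose regions contain position $x$.

**Lemma 5.1.** *(a) For $u\ne r_0$, we have $B(p_u)\subseteq B(h_{\pi(u)})\cup B(h_u)$.*

*(b) Let $c$ be deep, $u=\pi(c)$ and $v=\pi(u)$. Then*
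$$Y_u\in B(h_v)\cap B(h_u),\quad Y_c\in B(h_u)\cap B(h_c),\quad Y'_c\in B(h_v)\cap B(h_c).$$
*The only position $x$ with $\{Y_u,Y_c,Y'_c\}\subseteq B(x)$ is $p_c$. Moreover, $Y_u\notin B(p_e)$ for every child $e$ of $c$.*

*Proof.* (a) Every region is a union of final segments of tracks. A final segment containing $p_u$ ends at $h_{\pi(u)}$ or $h_u$.

(b) The memberships follow from the definitions. The regions of $Y_u$ and $Y_c$ intersect in $tail(c)$, which meets the region of $Y'_c$ exactly in $p_c$. Finally, $p_e$ lies in the region of $Y_c$ but not in $tail(c)$. ∎

**The other variables.** Let $J$ consist of all vertices of $\Gamma$ and all triples $(u,a,b)$ with $(a,b)\in R_u$. Introduce:

- value variables $M_v=\{X_{v,a}:a\in D_v\}$, for each vertex $v$;
- a set $W$ of $2k-4$ variables;
- a set $S$ of variables $s_{E,i}$, for $E\subseteq J$ with $|E|\le2$ and $i\in[2k+1]$.

For $j\in J$, put $S_j^1=\{s_{E,i}:j\in E\}$ and $S_j^0=S\setminus S_j^1$. For each vertex $v$, put
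$$H_v=S\cup W\cup B(h_v)\cup M_v.$$

**Atoms.** Each $j\in J$ gives two *large* atoms $A_j^0,A_j^1$, called *twins*. If $j$ is a vertex $v$, then
$$var(A_j^\alpha)=S_j^\alpha\cup B(h_v)\cup M_v\qquad(\alpha=0,1).$$
If $j=(u,a,b)$ and $v=\pi(u)$, then
$$\begin{aligned}
var(A_j^0)&=S_j^0\cup\bigl(B(p_u)\cap B(h_v)\bigr)\cup\{X_{v,a}\},\\
var(A_j^1)&=S_j^1\cup\bigl(B(p_u)\cap B(h_u)\bigr)\cup\{X_{u,b}\}.
\end{aligned}$$
By Lemma 5.1(a), the markers in these two atoms together are exactly $B(p_u)$.

Finally, add a binary atom for every two distinct variables lying in a common $H_v$. Call the resulting query $Q$. It has polynomial size. Its incidences are determined by comparisons and parent lookups on a constant number of indices, so it is computable in logspace.

### 5.2 Correctness

**Lemma 5.2.** *A set of at most $k$ atoms covering $S\cup W$ consists of two twins and $k-2$ binary atoms whose variables partition $W$.*

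*Proof.* Only binary atoms meet $W$. At least $k-2$ of them are needed, leaving room for at most two large atoms.

Suppose that the set does not contain two twins. Let $E$ be the set of indices $j$ for which it contains $A_j^0$. Its large atoms then miss all $2k+1$ variables $s_{E,i}$. At most $k$ binary atoms cannot cover these variables.

Thus the set contains two twins, and the remaining $k-2$ atoms must partition $W$. ∎

**Theorem 5.3.** *For every fixed $k\ge2$, deciding $hw(Q)\le k$ is LOGCFL-complete under logspace reductions.*

*Proof.* Membership is Proposition 2.2. For hardness, we show that the constructed query has $hw(Q)\le k$ if and only if the TREE LABELLING instance is solvable.

*(If part.)* Let $f$ be a solution on $\Gamma$. Use the tree $\Theta$, with any root. Label $h_v$ by the twins of index $v$, and $p_u$ by the twins of index $(u,f(\pi(u)),f(u))$. Add to every label $k-2$ binary atoms partitioning $W$, and put $\chi(x)=var(\lambda(x))$.

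Conditions (H3) and (H4) are immediate. We have $\chi(h_v)=H_v$, and each atom has its variables in some $H_v$. This gives (H1).

For (H2), the variables of $S\cup W$ occur everywhere, and each marker occurs exactly on its region. The variable $X_{v,f(v)}$ occurs exactly on $track(v)$. Every other variable of $M_v$ occurs only at $h_v$.

*(Only if part.)* Let $(T,\chi,\lambda)$ be a hypertree decomposition of width at most $k$. Any two variables of $H_v$ share an atom. By (H1), (H2) and the Helly property, there is a node $\eta_v$ with $H_v\subseteq\chi(\eta_v)$.

Let $c$ be deep, with $u=\pi(c)$ and $v=\pi(u)$. Let $P_c$ be the path from $\eta_v$ to $\eta_u$, and let $\mu_c$ be its node nearest to $\eta_c$. Then $\mu_c$ lies on all three paths between $\eta_v,\eta_u,\eta_c$. Call $c$ *regular* if $\mu_c$ is not the topmost node of $P_c$.

**FACT 1.** *The large atoms in $\lambda(\mu_c)$ are the twins of an index $(c,a_c,b_c)$, and*
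$$var(\lambda(\mu_c))=S\cup W\cup B(p_c)\cup\{X_{u,a_c},X_{c,b_c}\}.$$

By (H2) and Lemma 5.1(b), $\chi(\mu_c)$ contains $S\cup W\cup\{Y_u,Y_c,Y'_c\}$. By (H3), Lemma 5.2 applies to $\lambda(\mu_c)$. The markers of its twins form the set $B(x)$, where $x$ is the position associated with their index. Lemma 5.1(b) forces $x=p_c$.

**FACT 2.** *At least one of $c_1,c_2$ is regular.*

We have $P_{c_1}=P_{c_2}$, and $\mu_{c_1}\ne\mu_{c_2}$ by Fact 1. A path in a rooted tree has only one topmost node.

**FACT 3.** *If $c$ is regular, then the path from $\mu_c$ to $\eta_c$ descends, and $X_{c,b_c}$ belongs to every $\chi$-label on it.*

The parent of $\mu_c$ lies on $P_c$, whereas the path to $\eta_c$ meets $P_c$ only in $\mu_c$. So $\eta_c$ equals $\mu_c$ or is a descendant of it. Now $X_{c,b_c}\in var(\lambda(\mu_c))\cap\chi(\eta_c)$. Condition (H4) puts this variable in $\chi(\mu_c)$, and (H2) puts it on the whole path.

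**FACT 4.** *If $c$ is regular and $e$ is a child of $c$, then $e$ is regular and $a_e=b_c$.*

Let $u=\pi(c)$. The path $P_e$ runs from $\eta_u$ through $\mu_c$ to $\eta_c$. By (H2), every $\chi$-label from $\eta_u$ to $\mu_c$ contains $Y_u$. By Fact 1, (H3) and Lemma 5.1(b), $Y_u\notin\chi(\mu_e)$.

Hence $\mu_e$ lies strictly after $\mu_c$, on the descending path of Fact 3. This makes $e$ regular and gives $X_{c,b_c}\in\chi(\mu_e)$. The only variable of $M_c$ in $var(\lambda(\mu_e))$ is $X_{c,a_e}$. Therefore $a_e=b_c$.

By Facts 2 and 4, all vertices of one copy are regular. On that copy, put $f(c)=b_c$. For each child $e$ of $c$, we obtain $(f(c),f(e))=(a_e,b_e)\in R_e$. Thus $f$ solves the original instance. ∎

## 6 Hypertree Width vs Query Width and Related Notions

Lemmas 3.1 and 3.4 already give queries with $hw\le2$ and unbounded query width. Replicating their atoms shows that the linear dependence on $k$ in Corollary 4.2 is also necessary.

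**Theorem 6.1.** *Fix $k\ge2$. Let $q_k(n)$ be the maximum query width of a query with at most $n$ atoms and hypertree width at most $k$. As $n\to\infty$,*
$$\Bigl(\frac{\lfloor k/2\rfloor}{4}-o(1)\Bigr)\frac{\log n}{\log\log n}\ \le\ q_k(n)\ \le\ (2k+o(1))\frac{\log n}{\log\log n}.$$

*Proof.* The upper bound follows from Corollary 4.2.

For the lower bound, put $r=\lfloor k/2\rfloor$. Let $I_0=(\{v\},\{\{v\}\})$, a negative instance with $m=2$, and let $Q=Q(I_0,rd,d)$.

Define $Q'$ on the atoms $atoms(Q)\times[r]$. For every variable $X$ of $Q$, and every subset of $sc(X)\times[r]$ projecting onto all of $sc(X)$, introduce a variable with that scope. Call it a *copy* of $X$.

Take the decomposition of Lemma 3.1. Replace $\lambda(t)$ by $\lambda(t)\times[r]$, and $\chi(t)$ by all copies of its variables. A copy of $X$ occurs in $\lambda(t)\times[r]$ exactly when $X$ occurs in $\lambda(t)$. Conditions (H1)–(H4) are therefore preserved, and $hw(Q')\le2r\le k$.

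Let $G'$ be any support of $Q'$. We show that it has a $K_{rd}$ minor. The copies of private variables make each $\{A\}\times[r]$ a clique. Contracting these cliques gives a support $G$ of $Q$. If $G$ has a $K_{rd}$ minor, so does $G'$.

Otherwise, take the branch of Lemma 3.3, and define $Z^i,U^i$ as in Lemma 3.4. The $rd$ sets
$$C_{i,s}=(Z^i\cup U^i)\times\{s\}\qquad(i\in[d],\ s\in[r])$$
are disjoint. They are connected in $G'$ by copies of (V1) and (V2). Sets with the same $i$ are adjacent through the cliques.

For $i<j$ and any $s,s'\in[r]$, some copy of a thread has scope
$$(Z^i\times\{s\})\cup\bigl((U^i\cup\dots\cup U^j)\times\{s'\}\bigr).$$
No edge of $G'$ joins copies of two different ports of the branch. Hence an edge joins $U^j\times\{s'\}$ to $Z^i\times\{s\}$. All the sets $C_{i,s}$ are thus pairwise adjacent, as required.

Lemma 2.3 gives $qw(Q')\ge rd/2$. By (1), $Q'$ has at most $r(2r^2d^2)^{d+1}$ atoms. The largest $d$ for which this is at most $n$ satisfies $d=(\tfrac12+o(1))\Lambda(n)$. ∎

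**Remark.** The proof of Theorem 4.1 does not use (H4). Since $ghw\le hw$, Theorem 6.1 also holds with generalized hypertree width in place of hypertree width.

Hypertree decompositions with $\chi(t)=var(\lambda(t))$ at every node are called *strong* or *projection-free* [12, 17]. Every query decomposition gives one of the same width. Conversely, if every atom has a private variable, then (H1) and (H2) make every such decomposition a query decomposition. The queries $Q(I,b,d)$ and $Q'$ have private variables. Theorem 6.1 and the lower bounds of Theorems 3.5 and 3.6 therefore also hold with projection-free hypertree width in place of query width.
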